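\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Globally Convergent Smoothing Newton Method for Phase Retrieval from Log-Concave Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global geometry of real phase retrieval with non-Gaussian sensing vectors. Let $\mu$ be the least value of $\E p^2q^2/\sqrt{\E p^4\,\E q^4}$ over pairs of linear forms of the sensing vector. We show that the population least-squares loss is free of spurious second-order critical points for all signals if and only if $\mu>2/\sqrt3-1\approx0.155$. We then prove the sharp bound $\mu\ge1/6$ for every symmetric log-concave distribution. As a consequence, the smoothing Newton method of Maunu and Abreu, run with a two-level schedule, recovers every signal in $\R^d$ exactly from $O(d)$ such measurements and from almost every starting point. A perturbed variant reaches the Newton basin in $O(\log^2d)$ iterations. For i.i.d.\ sub-Gaussian entries with bounded density, the same holds when the kurtosis lies in $(\sqrt3,\,3+2\sqrt3)$, and spurious minima appear beyond either endpoint.
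\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal given only the magnitudes of linear measurements. It arises in crystallography and optics, and it is a standard test of whether local search can solve a nonconvex problem.

In the real case, one observes $y_i=|a_i^Tu_\star|$ for known vectors $a_1,\dots,a_n\in\R^d$ and seeks $\pm u_\star$. Convex methods lift the problem to $d\times d$ matrices \cite{csv}. Nonconvex methods work in $\R^d$ and are much cheaper \cite{cls}. For Gaussian sensing vectors they do not even need a good starting point, since suitable losses have no spurious local minima \cite{sqw,chlw}. The proofs rest on a formula for the population loss that comes from rotation invariance. They leave open whether the benign landscape belongs to phase retrieval or only to the Gaussian distribution and its close neighbors.

Recently, Maunu and Abreu \cite{ma} observed that Bures-Wasserstein gradient descent (BWGD) \cite{mlr} on whitened sensing vectors is Newton's method for the amplitude loss, and they stabilized it by dynamic smoothing. Their convergence theorem assumes Gaussian vectors, $n$ of order $d\log^2d$, an initial relative error of order $1/\log^8d$, and a smoothing schedule that depends on the unknown error. Their experiments also show success from random starting points.

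Their method has three features that do not depend on the Gaussian distribution. Whitening removes the covariance. The Newton identity holds for every frame. Finally, heavy smoothing gives a loss that is governed by fourth moments but grows only quadratically. In this paper, we use these features to prove global convergence, at the optimal order of sample size, for every symmetric log-concave distribution. This class contains the uniform distribution on every origin-symmetric convex body, and it requires no independence between coordinates.

\subsection{Contributions}

\begin{itemize}
\item \textbf{An exact criterion}: For every distribution with finite fourth moments, one affine invariant $\mu$ decides whether the least-squares landscape is benign for all signals (Theorem~\ref{thm:crit}).
\item \textbf{A sharp geometric inequality}: Every symmetric log-concave distribution meets the criterion. The cube is extremal, and it passes by a margin of about eight percent (Theorem~\ref{thm:mu}).
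\item \textbf{Global convergence from $O(d)$ measurements}: The smoothed objective of \cite{ma} inherits this geometry for all signals at once. An observable schedule then gives exact recovery in finitely many steps, and stable recovery under adversarial noise (Theorem~\ref{thm:main}).
\item \textbf{Sharpness}: For i.i.d.\ entries we locate both ends of the admissible range of kurtosis. The population result for log-concave distributions becomes false without symmetry, over $\mathbb C$, or in rank two (Section~\ref{sec:ex}).
\end{itemize}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the standard basis vectors, and $\dist(u,x)=\min_\pm\|u\pm x\|$. We set $\sign(0)=1$. A random vector $b$ is isotropic if $\E b=0$ and $\E bb^T=I$, and symmetric if $b$ and $-b$ have the same law. A linear form of $b$ is a random variable $b^Tv$. The quadratic Wasserstein distance between the laws of two random vectors is $W_2$.

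\section{Background}

Section~\ref{sec:form} sets up the whitened problem, Section~\ref{sec:mu} introduces the invariant $\mu$, and Section~\ref{sec:rel} reviews earlier work.

\subsection{Problem Formulation}\label{sec:form}

We observe $y_i=|a_i^Tu_\star|+\xi_i\ge0$. The noise $\xi$ is arbitrary, and $\zeta=\|\xi\|/\|y\|<1$ is its relative size. Rescale the data and the signal so that $\frac1n\sum_iy_i^2=1$. As in \cite{ma,mlr}, factor $\frac1n\sum_ia_ia_i^T=LL^T$, and put
\[
\tilde a_i=L^{-1}a_i,\qquad x=L^Tu_\star,\qquad \bar x=x/\|x\|.
\]
Then $\frac1n\sum_i\tilde a_i\tilde a_i^T=I$ and $\tilde a_i^Tx=a_i^Tu_\star$. The triangle inequality gives
\begin{equation}\label{eq:noise}
\big|\|x\|-1\big|\le\zeta,\qquad \frac1n\sum_i\big(y_i-|\tilde a_i^T\bar x|\big)^2\le4\zeta^2 .
\end{equation}

The amplitude loss is $F_0(u)=\frac1{2n}\sum_i(|\tilde a_i^Tu|-y_i)^2$. Away from the hyperplanes $\tilde a_i^Tu=0$ its Hessian is $I$, so its Newton step is \cite{ma}
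\begin{equation}\label{eq:newton}
u^+=\frac1n\sum_iy_i\sign(\tilde a_i^Tu)\,\tilde a_i .
\end{equation}
This is also the classical alternating minimization step \cite{njs,wal}.

\subsection{A Fourth-Moment Invariant}\label{sec:mu}

Let $b\in\R^d$, $d\ge2$, have finite fourth moments and $\E bb^T\succ0$. The population least-squares loss for a signal $x$ is
\[
Q_x(u)=\tfrac14\E(Z^2-X^2)^2,\qquad X=b^Tx,\quad Z=b^Tu .
\]
Its derivatives are $\nabla Q_x=\E(Z^2-X^2)Zb$ and $\nabla^2Q_x=\E(3Z^2-X^2)bb^T$. Define
\[
\mu(b)=\min_{p,q}\frac{\E p^2q^2}{\sqrt{\E p^4\,\E q^4}},\qquad \mu_c=\frac2{\sqrt3}-1,
\]
where $p,q$ range over the nonzero linear forms of $b$. Invertible linear maps do not change $\mu(b)$. Since $Z^2-X^2=(Z+X)(Z-X)$, all signals are identifiable exactly when $\mu(b)>0$. We will see that the same number controls the landscape.

\subsection{Related Work}\label{sec:rel}

\textbf{Gaussian landscapes.} Sun, Qu and Wright \cite{sqw} proved that the least-squares landscape is benign for Gaussian measurements. Cai, Huang, Li and Wang \cite{chlw} reached $n=O(d)$ with perturbed amplitude losses related to that of \cite{gao}. For the least-squares loss itself, local convexity fails at that sample size \cite{lww}. From a random start, gradient descent succeeds with $d\,\mathrm{polylog}\,d$ Gaussian measurements \cite{ccfm}, and approximate message passing reaches any fixed accuracy with $O(d)$ \cite{csx}. Both need $O(\log d)$ iterations for fixed accuracy.

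\textbf{Deterministic conditions.} The restricted isometry constant $1/2$ is the sharp sufficient condition for rank-one matrix sensing \cite{zsl}. McRae \cite{mc1,mc3} and Fougereux, Josz and Li \cite{fjl} give other sufficient conditions, based on isometry constants or on closeness to the Gaussian fourth moments. Theorem~\ref{thm:crit} is necessary and sufficient for each individual distribution.

\textbf{Non-Gaussian measurements.} Guarantees are known for convex programs \cite{ks} and for local methods with a special initialization \cite{dr}. The closest landscape results are those of McRae \cite{mc1,mc2}. They need $O(d)$ vectors with i.i.d.\ sub-Gaussian entries and optimize over matrices of higher rank than the target. Bruna, Pillaud-Vivien and Zweig \cite{bpz} analyze online gradient descent for laws that are rotation invariant or close to Gaussian in a projected Wasserstein distance. We know of no earlier global landscape theorem for the symmetric log-concave class.

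\textbf{Tools.} We use Ball's passage from log-concave densities to norms \cite{ball} and the classical invariants of a binary quartic. Our chord comparison is a planar relative of the sign-change arguments used for moment inequalities \cite{ent}. We transfer population geometry to the sample in the spirit of \cite{mbm}, through Wasserstein closeness of marginals as in \cite{bm,bpz}. The two-trajectory argument for leaving saddles comes from Jin et al.\ \cite{jin}. Their theorem needs a Hessian Lipschitz constant, which here grows with $d$. We replace it by a spectral gap derived from thin-shell concentration.

\section{Method}

\subsection{Regularized Objective Function}

Fix $\lambda>0$ and $\theta\in\{0,1\}$, and set $\epsilon=\lambda/d$. Put
\[
c_i=\epsilon\|\tilde a_i\|^2+\theta y_i^2,\qquad s_i=\sqrt{(\tilde a_i^Tu)^2+c_i},\qquad \hat y_i=\sqrt{y_i^2+c_i},\qquad F(u)=\frac1{2n}\sum_i(s_i-\hat y_i)^2 .
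\]
For $\theta=0$ this is exactly the whitened objective of \cite{ma}. The choice $\theta=1$ adds a smoothing term of the type used in \cite{gao}, and we need it only for the iteration count. We have $0\le F\le F_0$ and
\begin{equation}\label{eq:deriv}
\nabla F=\frac1n\sum_i\Big(1-\frac{\hat y_i}{s_i}\Big)(\tilde a_i^Tu)\tilde a_i,\qquad
\nabla^2F=\frac1n\sum_i\Big(1-\frac{\hat y_ic_i}{s_i^3}\Big)\tilde a_i\tilde a_i^T\prec I .
\end{equation}
Here and below all $a_i$ are nonzero, as holds almost surely in our models.

When $\lambda$ is a large constant, $2\lambda F$ approximates $Q_x$ with only $O(d)$ samples. The empirical quartic loss cannot do so uniformly, because its first term alone has size $d^2/n$ in the direction of $\tilde a_1$.

\subsection{Algorithm}

The schedule has two levels and uses only the observed loss. Its parameters are $\lambda$, $\theta$, a threshold $\tau$ and a perturbation size $\sigma\ge0$. The step size is $\eta=1/(1+\epsilon)$, as in \cite{ma}.

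\medskip\noindent\textbf{Algorithm 1} (BWGD with two-level smoothing).
\begin{enumerate}
\item Whiten and rescale as in Section~\ref{sec:form}, and choose $u_0$.
\item \emph{Smoothed stage.} While $F_0(u_t)>\tau$, set $u_{t+1}=u_t-\eta\nabla F(u_t)+\sigma g_t$, with independent $g_t\sim N(0,I)$.
\item \emph{Newton stage.} From the first time $T$ with $F_0(u_T)\le\tau$ onward, iterate \eqref{eq:newton}.
\item Return $L^{-T}u_t$, with the rescaling undone.
\end{enumerate}

\textbf{Computational complexity:} Whitening costs $O(nd^2)$ once, and each iteration costs $O(nd)$.

\section{Theoretical Analysis}

We state the assumptions in Section~\ref{sec:ass} and three theorems in Section~\ref{sec:thms}. Their proofs follow in order, with supporting results deferred to Section~\ref{sec:supp}. The main idea is that a spurious minimum is already visible in the plane that it spans with the signal. The question therefore reduces to the fourth moments of planar marginals.

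\subsection{Assumptions}\label{sec:ass}

\begin{assumption}[Sensing Vectors]\label{as:design}
We have $a_i=Mb_i$, where $M$ is an unknown invertible matrix and the $b_i$ are independent copies of an isotropic vector $b$. Either $b$ is log-concave, or its coordinates are i.i.d., sub-Gaussian and have a bounded density.
\end{assumption}

We use this assumption only through four known facts. There is $K\ge1$ such that, for all unit vectors $v$, all $s>0$ and all orthogonal projections $P$ of rank $k$:
\begin{itemize}
\item[(D1)] $\E(b^Tv)^6\le K$, and hence $\E(b^Tv)^4\le K$.
\item[(D2)] $\Pr(|b^Tv|\le s)\le Ks$.
\item[(D3)] $\operatorname{Var}\|Pb\|^2\le Kk^{3/2}$.
\item[(D4)] If $n\ge C(\delta)d$, then $\|\frac1n\sum_ib_ib_i^T-I\|\le\delta$ with probability at least $1-2e^{-c\sqrt d}$.
\end{itemize}
In the log-concave case the constants are absolute. There, (D1) and (D2) are in \cite{lv} and (D4) is in \cite{alpt}. Fact (D3) follows because an isotropic log-concave law on $\R^k$ has Poincar\'e constant $O(\log(k+1))$ \cite{kla}. In the i.i.d.\ case the constants depend on the law of one coordinate. There, (D1) and (D4) are in \cite{ver}, (D2) is in \cite{rv}, and (D3) follows by expanding the square.

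\begin{assumption}[Fourth Moments]\label{as:mu}
We have $\mu(b)\ge\mu_0$ for a constant $\mu_0>\mu_c$.
\end{assumption}

\subsection{Main Theorems}\label{sec:thms}

The first two theorems concern distributions and do not use Assumption~\ref{as:design}.

\begin{theorem}\label{thm:crit}
Let $b$ be as in Section~\ref{sec:mu}.
\begin{enumerate}
\item[(a)] If $\mu(b)\ge\mu_0>\mu_c$, there is $\gamma\in(0,1/6]$, depending only on $\mu_0$, such that for every $x\ne0$ and every critical point $u\ne\pm x$ of $Q_x$,
\[
x^T\nabla^2Q_x(u)\,x\le-2\gamma\,\E(b^Tx)^4 .
\]
\item[(b)] If $\mu(b)\le\mu_c$, then for some $x\neq0$ the loss $Q_x$ has a critical point $u\ne\pm x$ with $\nabla^2Q_x(u)\succeq0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:mu}
Let $b\in\R^d$, $d\ge2$, be isotropic.
\begin{enumerate}
\item[(a)] If $b$ is symmetric and log-concave, then $\mu(b)\ge1/6>\mu_c$. The uniform distribution on a cube has $\mu(b)=1/6$.
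\item[(b)] If $b$ has i.i.d.\ coordinates with fourth moment $\kappa$, then $\mu(b)=\min\{\frac1\kappa,\frac{\kappa-1}{\kappa+3}\}$. Thus $\mu(b)>\mu_c$ if and only if $\sqrt3<\kappa<3+2\sqrt3$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:design} and~\ref{as:mu}, there are constants $\tau,\lambda_0>0$, and for each $\lambda\ge\lambda_0$ constants $C,c,\delta>0$, with the following property. If $d\ge C$ and $n\ge Cd$, then with probability at least $1-Ce^{-c\sqrt d}$ the statements below hold simultaneously for all $u_\star\ne0$, all noise vectors with $\zeta\le\delta$, and both values of $\theta$.
\begin{enumerate}
\item[(a)] If $\xi=0$, every critical point $u\ne\pm x$ of $F$ satisfies $x^T\nabla^2F(u)\,x<0$.
\item[(b)] If $\sigma=0$, then $T<\infty$ for almost every $u_0\in\R^d$.
\item[(c)] If $\theta=1$ and $\sigma=d^{-2}$, then for each $u_0$ with $\|u_0\|\le1$ we have $T\le C\log^2d$ with probability at least $1-1/d$ over the $g_t$.
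\item[(d)] If $T<\infty$, then $\dist(u_{T+k},x)\le2^{-k}+2\zeta$ for all $k\ge0$. If also $\xi=0$, then $u_{T+k}=\pm x$ for all $k>1+\log_2(\sqrt n/y_{\min})$, where $y_{\min}$ is the smallest nonzero measurement.
\end{enumerate}
The constants depend only on $\mu_0$, on the constants in (D1)--(D4) and, where indicated, on $\lambda$.
\end{theorem}

\textbf{Scope:} By Theorem~\ref{thm:mu}(a), one choice of absolute constants serves all symmetric log-concave distributions, whatever their covariance. No incoherence of the signal is required.

\textbf{Sample complexity:} The order $n=O(d)$ is optimal. Our constants come partly from compactness and are not explicit.

\textbf{Convergence rate:} For a fixed signal and $\xi=0$, (D2) and (D4) give $y_{\min}\ge n^{-2}/2$ outside an event of probability $K/n+2e^{-c\sqrt d}$. Parts (c) and (d) then give exact recovery in $O(\log^2d+\log n)$ iterations, even from $u_0=0$. For the unperturbed method in (b) we prove finite termination but no bound on $T$.

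\subsection{Proof of Theorem~\ref{thm:crit}}

Both parts start from a pair of forms that minimizes the ratio defining $\mu$.

\begin{lemma}\label{lem:pair}
Let $\mathcal V$ be a space of linear forms of $b$ with $\dim\mathcal V\ge2$. Let $f,g\in\mathcal V$ minimize $\E f^2g^2$ subject to $\E f^4=\E g^4=1$, and let $\nu$ be the minimum. Then
\begin{equation}\label{eq:stat}
\E fg^2V=\nu\,\E f^3V,\qquad \E f^2gV=\nu\,\E g^3V\qquad(V\in\mathcal V).
\end{equation}
Moreover, $\E f^3g=\E fg^3=0$ and $\nu\le1/3$. In particular, $f$ and $g$ are linearly independent.
\end{lemma}

\begin{proof}
The identities \eqref{eq:stat} are the first-order conditions for the ratio. If $\nu=1$, equality in Cauchy--Schwarz would make $p^2$, $q^2$ and $(p+q)^2$ proportional for linearly independent $p,q\in\mathcal V$. Then $q^2$ and $pq$ would be multiples of $p^2$, so $q$ would be a multiple of $p$. Hence $\nu<1$.

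Take $V=g$ in the first identity and $V=f$ in the second. This gives $\E fg^3=\nu\E f^3g=\nu^2\E fg^3$, so both moments vanish. The pair $f+g$, $f-g$ then has ratio $(1-\nu)/(1+3\nu)$. This is at least $\nu$, so $\nu\le1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}(a)]
If $u$ is a multiple of $x$, criticality forces $u=0$, where $x^T\nabla^2Q_x\,x=-\E X^4$. Otherwise $p=X+Z$ and $q=X-Z$ are linearly independent. We have $\nabla Q_x(u)=-\frac12\E\,pq(p-q)b$. Pairing with $x\pm u$ gives
\[
\E p^3q=\E p^2q^2=\E pq^3 .
\]
This common value is positive, and we scale $(x,u)$ so that it equals $1$. Then $\E p^4=1+\alpha$ and $\E q^4=1+\beta$, where $\alpha=\E(p^2-pq)^2\ge0$ and $\beta=\E(q^2-pq)^2\ge0$. With $S=\alpha+\beta$, expansion gives $\E X^2Z^2=S/16$ and $\E X^4=(S+16)/16$. Therefore
\begin{equation}\label{eq:curv}
x^T\nabla^2Q_x(u)\,x=-\frac{2(8-S)}{S+16}\,\E X^4 .
\end{equation}

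To bound $S$, let $\mathcal V$ be the span of $p$ and $q$. Write $m_j=\E p^{4-j}q^j$ and
\[
\mathcal I=m_0m_4-4m_1m_3+3m_2^2,\qquad \mathcal J=\det(m_{j+k})_{j,k=0}^2 .
\]
Here $\mathcal I=\frac12\E(pq'-p'q)^4$ for an independent copy $(p',q')$, and $\mathcal J$ is the Gram determinant of $p^2,pq,q^2$. A change of basis of $\mathcal V$ with determinant $D$ thus multiplies $\mathcal I$ by $D^4$ and $\mathcal J$ by $D^6$.

In the basis $(p,q)$ we find $\mathcal J=\alpha\beta$ and $\mathcal I=\mathcal J+S$. In the basis of Lemma~\ref{lem:pair} the two quantities are $\nu(1-\nu^2)>0$ and $1+3\nu^2$, with $\mu_0\le\nu\le1/3$. The arithmetic-geometric mean inequality for $\mathcal J/2$, $\mathcal J/2$ and $S$ now gives
\[
S\le\frac{4\mathcal I^3}{27\mathcal J^2}=\frac{4(1+3\nu^2)^3}{27\nu^2(1-\nu^2)^2}=:\Lambda(\nu).
\]
The derivative of $\log\Lambda$ with respect to $s=\nu^2$ is $(9s-1)/(s(1-s)(1+3s))$. So $\Lambda$ decreases strictly on $(0,1/3]$. Also $\Lambda(\mu_c)=8$ and $\Lambda(1/3)=4$. Hence $S\le\Lambda(\mu_0)<8$, and \eqref{eq:curv} proves the claim with $\gamma=(8-\Lambda(\mu_0))/24$.
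\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}(b)]
Apply Lemma~\ref{lem:pair} to the space of all linear forms, so that $\nu=\mu(b)$. Put $t=(1-\nu)/(1+3\nu)$. The hypothesis $\nu\le\mu_c$ says that $3t^2\ge1$. Let $W=f-g$, and define $x$ and $u$ by $X=f+g$ and $Z=\sqrt t\,W$. By \eqref{eq:stat}, every linear form $V$ satisfies
\[
\E X^2WV=(1-\nu)\,\E(f^3-g^3)V,\qquad \E W^3V=(1+3\nu)\,\E(f^3-g^3)V .
\]
Thus $\E(tW^3-X^2W)V=0$, and $u$ is critical.

The Hessian is the bilinear form $H(V,V')=\E(3tW^2-X^2)VV'$. We have $\E X^4=\E W^4$, $\E X^2W^2=t\,\E X^4$ and $\E X^3W=\E XW^3=0$. Hence
\[
H(X,X)=(3t^2-1)\E X^4\ge0,\qquad H(W,W)=2t\,\E W^4>0,\qquad H(X,W)=0 .
\]
The space $\mathcal N=\{V:\E f^3V=\E g^3V=0\}$ is complementary to the span of $f$ and $g$. By \eqref{eq:stat}, each $V\in\mathcal N$ is orthogonal to all homogeneous cubics in $f,g$. So $H(X,V)=H(W,V)=0$.

Finally, fix $V\in\mathcal N$ and put $f_s=f+sV$ and $g_s=g-sV$. By minimality,
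\[
0\le\E f_s^2g_s^2-\nu\sqrt{\E f_s^4\,\E g_s^4}=s^2\,\E\big[(1-3\nu)(f^2+g^2)-4fg\big]V^2+O(s^3).
\]
The bracket equals $\frac{1+3\nu}2(3tW^2-X^2)$. Therefore $H(V,V)\ge0$, and $H\succeq0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mu}}

We prove (b) first, since the proof of (a) reduces to one case of it.

\begin{proof}[Proof of Theorem~\ref{thm:mu}(b)]
Let $p=b^Tv$ and $q=b^Tw$ with unit vectors $v,w$. Put $\rho=v^Tw$ and $s=\sum_jv_j^2w_j^2$. Then
\[
\E p^2q^2=1+2\rho^2+(\kappa-3)s,\qquad \E p^4=3+(\kappa-3)\sum_jv_j^4 .
\]
If $\kappa\ge3$, the ratio is at least $1/\kappa$, with equality at $e_1,e_2$.

Otherwise let $k=3-\kappa\in(0,2]$. Then $\sqrt{\E p^4\,\E q^4}\le\frac12(\E p^4+\E q^4)\le3-ks$. Let $P_+$ and $P_-$ be the sums of the positive and negative parts of the numbers $v_jw_j$. Since $P_++P_-\le1$ and $P_+-P_-=\rho$, we have $s\le P_+^2+P_-^2\le(1+\rho^2)/2$. The ratio is therefore at least
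\[
1-\frac{2(1-\rho^2)}{3-ks}\ge1-\frac{4(1-\rho^2)}{6-k-k\rho^2}\ge1-\frac4{6-k}=\frac{\kappa-1}{\kappa+3}.
\]
Equality holds at $(e_1\pm e_2)/\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mu}(a)]
The cube has $\kappa=9/5$, so (b) gives $\mu=1/6$. For the lower bound we may assume that the two forms are linearly independent. They then have an even log-concave joint density $\varphi$ on $\R^2$, whose coordinates we also call $(p,q)$.

\textbf{Reduction to norms:} Ball's theorem \cite{ball} states that $w\mapsto(\int_0^\infty r^{m-1}\varphi(rw)\,dr)^{-1/m}$ is a norm for every $m\ge1$. Let $N$ be this norm for $m=6$, and write $\langle W\rangle_N=\int_{\R^2}We^{-N}$. Polar coordinates give $\langle W\rangle_N=120\,\E W(p,q)$ for every homogeneous quartic $W$. It suffices to prove
\begin{equation}\label{eq:norm}
6\langle p^2q^2\rangle_N\ge\sqrt{\langle p^4\rangle_N\langle q^4\rangle_N}
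\end{equation}
for every norm $N$ on $\R^2$. By adding a vanishing multiple of the Euclidean norm, we may assume that $N$ is strictly convex.

\textbf{Parallelograms:} Suppose that $N'=\max(|L_1|,|L_2|)$ for linearly independent linear functions $L_1,L_2$. Since $2N'=|L_1+L_2|+|L_1-L_2|$, the density proportional to $e^{-N'}$ is that of a linear image of two i.i.d.\ Laplace variables. These have $\kappa=6$, so (b) proves \eqref{eq:norm} for $N'$.

\textbf{Extending two chords:} Let $W=12p^2q^2-p^4-q^4$ and $k=(6-\sqrt{35})^{1/2}$. Let $\mathcal C_1$ be the convex cone generated by $(1,k)$ and $(k,1)$, and $\mathcal C_2$ the one generated by $(1,-k)$ and $(k,-1)$. Then $W\ge0$ exactly on the four cones $\pm\mathcal C_1,\pm\mathcal C_2$.

Let $L_j$ be the linear function that agrees with $N$ at the two generators of $\mathcal C_j$. The triangle inequality gives $N\le|L_j|$ on $\pm\mathcal C_j$, strictly in the interior. The reverse triangle inequality gives $N\ge|L_j|$ outside $\pm\mathcal C_j$. In particular, $|L_1|>|L_2|$ at $(1,1)$ and $|L_2|>|L_1|$ at $(1,-1)$, so $L_1$ and $L_2$ are linearly independent. The norm $N'=\max(|L_1|,|L_2|)$ is at least $N$ where $W\ge0$, and at most $N$ where $W<0$. Hence
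\begin{equation}\label{eq:chord}
\langle W\rangle_N\ge\langle W\rangle_{N'} .
\end{equation}

\textbf{Balancing:} Apply this construction to $N_s(p,q)=N(sp,(1-s)q)$ for $0<s<1$. Call the result $N_s'$, and write $L_j=\alpha_jp+\beta_jq$. These coefficients are continuous in $s$. Changing variables to $(L_1,L_2)$ gives
\[
\frac{\langle p^4\rangle_{N_s'}}{\langle q^4\rangle_{N_s'}}=\frac{\Phi(\beta_1,\beta_2)}{\Phi(\alpha_1,\alpha_2)},\qquad \Phi(c_1,c_2)=\int_{\R^2}(c_2l_1-c_1l_2)^4e^{-\max(|l_1|,|l_2|)}\,dl .
\]
The function $\Phi$ is continuous and vanishes only at the origin. As $s\to1$, both $L_j$ tend to $N(1,0)\,p$, so the ratio tends to $0$. As $s\to0$, they tend to $\pm N(0,1)\,q$, so the ratio tends to $\infty$. Choose $s$ for which it equals $1$.

For this $s$, inequality \eqref{eq:norm} for $N_s'$ reads $\langle W\rangle_{N_s'}\ge0$. By \eqref{eq:chord},
\[
12\langle p^2q^2\rangle_{N_s}\ge\langle p^4\rangle_{N_s}+\langle q^4\rangle_{N_s}\ge2\sqrt{\langle p^4\rangle_{N_s}\langle q^4\rangle_{N_s}} .
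\]
This is \eqref{eq:norm} for $N_s$. Since \eqref{eq:norm} is invariant under scaling of the coordinates, it holds for $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof has three ingredients: a comparison of $F$ with the population loss, a quantitative form of Theorem~\ref{thm:crit}, and a local analysis of the Newton step. We state them here and prove them in Section~\ref{sec:supp}.

Let $\hat\Sigma=\frac1n\sum_ib_ib_i^T$. The matrix $L^{-1}M\hat\Sigma^{1/2}$ is orthogonal, and the assertions of the theorem are invariant under rotations. We may therefore assume that $\tilde a_i=\hat\Sigma^{-1/2}b_i$. Let $\iota$ be uniform on $\{1,\dots,n\}$ and put $\ell_i=\|\tilde a_i\|^2/d$. Call the frame \emph{$\delta$-regular} if
\[
\Pr_\iota(|\ell_\iota-1|>\delta)\le\delta\qquad\text{and}\qquad W_2(U^T\tilde a_\iota,U^Tb)\le\delta
\]
for every $d\times3$ matrix $U$ with orthonormal columns.

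\begin{lemma}\label{lem:reg}
Under Assumption~\ref{as:design}, for every $\delta>0$ there is $C$ such that, if $d\ge C$ and $n\ge Cd$, the frame is $\delta$-regular with probability at least $1-Ce^{-c\sqrt d}$.
\end{lemma}

This is the only place where the randomness of the frame is used, which explains the uniformity over signals and noise. Write $Q=Q_{\bar x}$, $R=\sqrt{K+1}$ and $B=6K(R+1)^2$. By (D1) and H\"older's inequality, $\nabla^2Q$ is bounded by $B$ and is $B$-Lipschitz on the ball $\|u\|\le R+1$.

\begin{proposition}\label{pr:comp}
Under Assumption~\ref{as:design}, for every $\omega>0$ there is $\lambda_0$, and for each $\lambda\ge\lambda_0$ there is $\delta>0$, such that the following hold whenever the frame is $\delta$-regular, $\zeta\le\delta$ and $\|u\|\le R+1$.
\begin{enumerate}
\item[(i)] $\|2\lambda\nabla F(u)-\nabla Q(u)\|\le\omega$.
\item[(ii)] $2\lambda\nabla^2F(u)\preceq\nabla^2Q(u)+\omega I$. If $\theta=1$, then $\|2\lambda\nabla^2F(u)-\nabla^2Q(u)\|\le\omega$.
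\item[(iii)] If $\xi=0$, then $|\langle2\lambda\nabla F(u)-\nabla Q(u),u-x\rangle|\le\omega\|u-x\|^2$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{pr:geo}
Under Assumptions~\ref{as:design} and~\ref{as:mu}, the following hold.
\begin{enumerate}
\item[(i)] $\langle\nabla Q(Rv),v\rangle\ge1$ for all unit vectors $v$.
\item[(ii)] $\langle\nabla Q(\bar x+h),h\rangle\ge\mu_0\|h\|^2$ for $\|h\|\le\mu_0/(3K)$.
\item[(iii)] For each $r>0$ there are $\phi,\Gamma\in(0,1/2]$, depending only on $r,K,\mu_0$, with the following property. If $\|u\|\le R$, $\dist(u,\bar x)\ge r$ and $\|\nabla Q(u)\|\le2\phi$, then $\bar x^T\nabla^2Q(u)\bar x\le-\gamma$. Moreover, for some $\beta\le0$, the matrix $\nabla^2Q(u)$ has an eigenvalue at most $\beta-\Gamma$ and none in $(\beta-\Gamma,\beta+\Gamma)$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{pr:newton}
Under Assumption~\ref{as:design}, there are $\tau,\delta_0>0$, depending only on $K$, such that Theorem~\ref{thm:main}(d) holds whenever the frame is $\delta$-regular and $\zeta\le\delta\le\delta_0$.
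\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose the constants in the following order. Take $\tau,\delta_0$ from Proposition~\ref{pr:newton}, and let $r=\min\{\mu_0/(3K),\sqrt\tau/2\}$. Take $\phi,\Gamma$ from Proposition~\ref{pr:geo}, and let $\omega=\min\{\phi,\gamma/2,\mu_0/2,\Gamma/8\}$. Take $\lambda_0\ge B$, and then $\delta\le\min\{\delta_0,\sqrt\tau/4\}$, from Proposition~\ref{pr:comp}. Assume $d\ge\lambda$, so that $\eta\in[1/2,1]$. We work on the event of Lemma~\ref{lem:reg}. Part (d) is then Proposition~\ref{pr:newton}.

By \eqref{eq:noise}, $\dist(u,\bar x)\le r$ implies $\sqrt{2F_0(u)}\le r+2\zeta\le\sqrt\tau$. Reaching such a point ends the smoothed stage. Call $u$ \emph{slow} if $\dist(u,\bar x)\ge r$ and $2\lambda\|\nabla F(u)\|<\phi$.

For a unit vector $v$, formula \eqref{eq:deriv} shows that $\langle\nabla F(\varrho v),v\rangle/\varrho$ is nondecreasing in $\varrho>0$. Parts (i) of Propositions~\ref{pr:comp} and~\ref{pr:geo} thus give $2\lambda\|\nabla F(u)\|\ge1/2$ whenever $\|u\|\ge R$. So a slow point has $\|u\|<R$ and $\|\nabla Q(u)\|\le2\phi$. Proposition~\ref{pr:geo}(iii) applies to it, and
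\begin{equation}\label{eq:slow}
2\lambda\,\bar x^T\nabla^2F(u)\,\bar x\le-\gamma/2 .
\end{equation}

\textbf{Part (a):} Here $x=\bar x$. Propositions~\ref{pr:comp}(iii) and~\ref{pr:geo}(ii), together with the evenness of $F$, exclude critical points with $0<\dist(u,x)\le r$. Every critical point farther away is slow, so \eqref{eq:slow} applies.

\textbf{Part (b):} Suppose that $T=\infty$. The function $F$ is coercive and real analytic. Since $\nabla^2F\preceq I$,
\[
F(u_t)-F(u_{t+1})\ge\tfrac12\|\nabla F(u_t)\|\,\|u_{t+1}-u_t\| .
\]
A bounded gradient sequence with this descent property converges when the objective is analytic \cite{ama}. The limit is critical, and hence slow. By \eqref{eq:slow}, the Jacobian $I-\eta\nabla^2F$ of the update has an eigenvalue greater than $1$ there. By \eqref{eq:deriv}, this Jacobian is invertible everywhere. For a $C^1$ map with everywhere invertible Jacobian, the starting points whose orbits converge to such an unstable fixed point form a null set \cite{lee}.

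\textbf{Part (c), leaving a slow point:} Let the smoothed iteration run forever. It suffices to show that it comes within distance $r$ of $\pm\bar x$ in $O(\log^2d)$ steps.

Suppose that $u_t$ is slow. Put $H=\nabla^2Q(u_t)$, and let $P$ project onto its eigenvectors with eigenvalue at most $\beta-\Gamma$. Fix a unit vector $v$ in the range of $P$. Let $\mathcal B$ be the ball of radius $\rho=\Gamma/(8B)$ around $u_t$, and put $\chi=\eta/(2\lambda)$. On $\mathcal B$ we have $\|2\lambda\nabla^2F-H\|\le\omega+B\rho\le\Gamma/4$. Also $I-\chi H\succeq0$.

Fix all the perturbations from time $t$ on, except for the component $v^Tg_t$. Suppose that two values of this component both keep $u_{t+1},\dots,u_{t+m+1}$ in $\mathcal B$. The differences $w_0,\dots,w_m$ of the two trajectories satisfy $Pw_0=w_0$ and
\[
w_{j+1}=\big(I-\chi(H+E_j)\big)w_j,\qquad\|E_j\|\le\Gamma/4 .
\]
If $\|(I-P)w_j\|\le\|Pw_j\|$, then $\|E_jw_j\|\le\frac\Gamma2\|Pw_j\|$, and so
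\[
\|Pw_{j+1}\|\ge\big(1-\chi\beta+\tfrac{\chi\Gamma}2\big)\|Pw_j\|,\qquad \|(I-P)w_{j+1}\|\le\big(1-\chi\beta-\tfrac{\chi\Gamma}2\big)\|Pw_j\| .
\]
By induction, $2\ge\|w_m\|\ge(1+\chi\Gamma/2)^m\|w_0\|$. Staying in $\mathcal B$ thus confines $\sigma v^Tg_t$ to an interval of length $2(1+\chi\Gamma/2)^{-m}$. For a suitable $m=O(\log d)$, this has conditional probability at most $d^{-2}$.

\textbf{Part (c), counting steps:} Write $\Delta_t=u_{t+1}-u_t$. From $\nabla^2F\preceq I/\eta$ and $\eta\nabla F(u_t)=\sigma g_t-\Delta_t$ we get
\[
\eta\big(F(u_{t+1})-F(u_t)\big)\le\langle\sigma g_t,\Delta_t\rangle-\tfrac12\|\Delta_t\|^2\le\|\sigma g_t\|^2-\tfrac14\|\Delta_t\|^2 .
\]
Let $\rho'=\min\{\rho,\phi/(8\lambda)\}$, $k=\lceil9(m+1)/\rho'^2\rceil$ and $N=k(m+1)=O(\log^2d)$. By Markov's inequality, $\sum_{t<N}\|\sigma g_t\|^2\le1/d$ except with probability $N/d^2$. Since $F(u_0)\le F_0(u_0)\le1$, this event gives
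\begin{equation}\label{eq:budget}
\sum_{t<N}\|\Delta_t\|^2\le8 .
\end{equation}

Split the first $N$ steps into $k$ blocks of length $m+1$. Except with probability $k/d^2$, each block that starts at a slow point leaves the corresponding ball $\mathcal B$. If a block starts at a point that is not slow and has $\dist(u_t,\bar x)\ge r$, its first step has length at least $\phi/(4\lambda)-d^{-1/2}$. This is at least $\rho'$ for large $d$. In both cases, Cauchy--Schwarz shows that the block contributes at least $\rho'^2/(m+1)$ to \eqref{eq:budget}.

If all $k$ blocks did so, the sum would be at least $9$. Hence some block starts within distance $r$ of $\pm\bar x$. The failure probability is at most $(N+k)/d^2$, which is at most $1/d$ for large $d$.
\end{proof}

\subsection{Supplemental Proofs}\label{sec:supp}

In this section $X=b^T\bar x$, $Z=b^Tu$ and $V=b^Tv$, where $v$ is a unit vector.

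\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Fix a small $\delta'>0$. When $d$ and $n/d$ are large in terms of $\delta'$, the following hold with the stated probability.
\begin{itemize}
\item $\|\hat\Sigma-I\|\le\delta'$, by (D4).
\item At most $2\delta'n$ indices have $|\|b_i\|^2/d-1|>\delta'$. This follows from (D3) and the inequalities of Chebyshev and Hoeffding.
\item The laws of $b_\iota$ and $b$ differ by at most $\delta'$ on every intersection of three half-spaces. This is the uniform law of large numbers for a class of VC dimension $O(d)$ \cite{ver}.
\end{itemize}

We claim that these events imply $W_2(U^Tb_\iota,U^Tb)\le\delta/2$ for all $U$, once $\delta'$ is small in terms of $\delta$ and $K$. Otherwise there would be laws $\hat\pi_j,\pi_j$ on $\R^3$ with $W_2(\hat\pi_j,\pi_j)>\delta/2$, where $\pi_j$ satisfies (D1), and where the differences of their second moments and the uniform distances between their distribution functions tend to zero. By (D1), a subsequence of $\pi_j$ converges weakly, together with its second moments, to a law $\pi$. The same is then true of $\hat\pi_j$. Weak convergence with convergence of second moments is convergence in $W_2$, which is a contradiction.

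Finally, $\E_\iota\|U^T(\tilde a_\iota-b_\iota)\|^2\le3\|\hat\Sigma^{1/2}-I\|^2\le3\delta'^2$, and $\|\tilde a_i\|^2/\|b_i\|^2=1+O(\delta')$. Taking $\delta'$ small proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:comp}]
For real arguments $y,X,Z,V$ and $\ell>0$, put $c=\lambda\ell+\theta y^2$, $s=\sqrt{Z^2+c}$ and $\hat y=\sqrt{y^2+c}$. Define
\[
\psi_1=2\lambda\Big(1-\frac{\hat y}s\Big)ZV,\qquad
\psi_2=2\lambda\max\Big\{1-\frac{\hat yc}{s^3},-1\Big\}V^2,\qquad
\psi_3=2\lambda\frac{Z(Z+X)}{s(s+\hat y)}V^2,
\]
where in $\psi_3$ we always substitute $y=|X|$. These functions are continuous. Uniformly in $\ell$, they satisfy $|\psi_1|\le2\lambda(|Z|+|y|)|V|$ and $|\psi_2|,|\psi_3|\le2\lambda V^2$.

\textbf{Empirical means:} Evaluate them at $\ell=\ell_\iota$ and $\hat Y=(y_\iota,\tilde a_\iota^T\bar x,\tilde a_\iota^Tu,\tilde a_\iota^Tv)$. By \eqref{eq:deriv}, the mean of $\psi_1$ is $2\lambda\langle\nabla F,v\rangle$. The mean of $\psi_2$ is at least $2\lambda v^T\nabla^2F\,v$. Equality holds when $\theta=1$, because then $\hat yc/s^3\le\sqrt2$. If $\xi=0$, $h=u-x\ne0$ and $v=h/\|h\|$, the mean of $\psi_3$ is $2\lambda\langle\nabla F,h\rangle/\|h\|^2$.

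\textbf{Population means:} Now evaluate them at $\ell=1$ and $Y=(|X|,X,Z,V)$. With $A=2\lambda/(s(s+\hat y))$,
\[
2\lambda\Big(1-\frac{\hat y}s\Big)=A(Z^2-X^2),\qquad
2\lambda\Big(1-\frac{\hat yc}{s^3}\Big)=A\frac c{s^2}(Z^2-X^2)+2\frac\lambda{s^2}Z^2 .
\]
Each of $A$, $c/s^2$ and $\lambda/s^2$ lies between $1-2(X^2+Z^2)/\lambda$ and $1$. The second expression has absolute value at most $3(X^2+Z^2)$, so truncating it at $-2\lambda$ changes it by at most $9(X^2+Z^2)^2/(2\lambda)$. By (D1), the three population means are therefore within $C(K)/\lambda$ of
\[
\E(Z^2-X^2)ZV,\qquad\E(3Z^2-X^2)V^2,\qquad\E Z(Z+X)V^2 .
\]
These are the corresponding three quantities for $Q$. Choose $\lambda_0$ so that $C(K)/\lambda_0\le\omega/2$.

\textbf{Comparison:} Fix $\lambda\ge\lambda_0$, and take $U$ whose range contains $\bar x,u,v$. Regularity and \eqref{eq:noise} give a coupling with $\E\|\hat Y-Y\|^2=O(\delta^2)$, and $\E\|Y\|^4=O(1)$. The implied constants depend only on $K$. For $D>0$, consider the event
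\[
\|Y\|\le D,\qquad\|\hat Y-Y\|\le\sqrt\delta,\qquad|\ell_\iota-1|\le\delta .
\]
Its complement has probability $O(D^{-2}+\delta)$. By the quadratic bounds and Cauchy--Schwarz, the complement contributes $O(\lambda\sqrt{D^{-2}+\delta})$ to each mean. Choose $D$ large and then $\delta$ small. Uniform continuity on compact sets now shows that the empirical and population means differ by at most $\omega/2$. None of these choices depends on $\bar x,u,v$ or $d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:geo}]
For (i), the inner product equals $R(R^2\E V^4-\E X^2V^2)\ge R(R^2-K)\ge1$. For (ii), put $W=b^Th$. The inner product equals
\[
\E(2X^2W^2+3XW^3+W^4)\ge(2\mu_0-3K\|h\|)\|h\|^2 .
\]

\textbf{Negative curvature:} Suppose that no $\phi$ works in (iii). Then there are distributions $b^{(j)}$, in any dimensions, and points $\bar x_j,u_j$ as in (iii), whose gradients tend to zero while the curvature along $\bar x_j$ exceeds $-\gamma$. Restrict each problem to a plane containing $\bar x_j$ and $u_j$, with orthonormal coordinates in which $\bar x_j=e_1$.

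Along a subsequence, $u_j\to u\ne\pm e_1$. By (D1), we may also assume that the planar marginals converge weakly, together with their moments up to order four. The limit law is isotropic and has $\mu\ge\mu_0$, and $u$ is a critical point of its loss. Theorem~\ref{thm:crit}(a) bounds the curvature at $u$ by $-2\gamma$, a contradiction.

\textbf{Spectral gap:} Let $G=3Z^2-X^2$ and $H=\nabla^2Q(u)=\E\,Gbb^T$. Suppose that $k$ eigenvalues of $H$ lie on the same side of $\E G$, each at distance at least $\gamma/4$ from it. Let $P$ project onto their eigenvectors. By (D1) and (D3),
\[
\frac{k\gamma}4\le|\operatorname{tr}(PH)-k\,\E G|=|\operatorname{Cov}(G,\|Pb\|^2)|\le Bk^{3/4}.
\]
So at most $k_0=2(4B/\gamma)^4$ eigenvalues lie outside $(\E G-\gamma/4,\E G+\gamma/4)$. Removing this interval from $[-\gamma,0]$ leaves a subinterval of length at least $\gamma/4$. That subinterval contains an open interval free of eigenvalues, of length $2\Gamma=\gamma/(4(k_0+1))$. Let $\beta$ be its midpoint. The least eigenvalue of $H$ is at most $-\gamma\le\beta-\Gamma$.
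\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:newton}]
We follow the usual local analysis of alternating minimization \cite{njs,wal}, with regularity in place of Gaussian concentration.

\textbf{Small sets:} Let $\alpha=1/(8^4K)$ and $\delta\le1/8$. For any index set $S$ with $|S|\le\alpha n$, couple $\tilde a_\iota^Tv$ with $V$ to obtain
\begin{equation}\label{eq:small}
\Big(\frac1n\sum_{i\in S}(\tilde a_i^Tv)^2\Big)^{1/2}\le\delta+\big(\E V^2\mathbf 1_{\iota\in S}\big)^{1/2}\le\delta+(K\alpha)^{1/4}\le\frac14 .
\end{equation}

\textbf{Contraction:} Put $s=\alpha/(4K)$ and $r_0=s\sqrt{\alpha/10}$, and assume $\delta\le r_0/2$. Let $h=u-x$ satisfy $\|h\|\le r_0$, and let $S=\{i:|\tilde a_i^Tx|\le|\tilde a_i^Th|\}$. Since $\|x\|\ge1/2$, each $i\in S$ has $|\tilde a_i^T\bar x|\le s$ or $|\tilde a_i^Th|\ge s/2$. By (D2), the coupling and Markov's inequality,
\[
|S|/n\le2Ks+(\delta^2+4r_0^2)/s^2\le\alpha .
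\]
We have $u^+-x=\frac1n\sum_iw_i\tilde a_i$ with $w_i=y_i\sign(\tilde a_i^Tu)-\tilde a_i^Tx$. Outside $S$ the signs are correct, so $|w_i|\le2|\tilde a_i^Th|\mathbf 1_{i\in S}+|\xi_i|$. Whitening and \eqref{eq:small} give
\[
\|u^+-x\|\le\Big(\frac1n\sum_iw_i^2\Big)^{1/2}\le\frac12\|h\|+\zeta\le r_0 .
\]
The same argument applies near $-x$. Once $\dist(u_T,x)\le r_0$, iteration yields the error bound in (d).

If $\xi=0$ and $\sqrt n\|h\|<y_{\min}$, then $|\tilde a_i^Th|<y_i$ whenever $y_i\ne0$. All $w_i$ then vanish, and $u^+=x$. This gives finite termination.

\textbf{Entering the basin:} Suppose that $F_0(u)\le\tau\le1/2$. Then $\|u\|\le2$. The coupling and \eqref{eq:noise} give $(\E(|Z|-|X|)^2)^{1/2}\le\sqrt{2\tau}+5\delta$. On the other hand, $\big||Z|-|X|\big|=\min_\pm|b^T(u\pm\bar x)|$. By (D2), this is at least $\dist(u,\bar x)/(4K)$ with probability at least $1/2$. Hence
\[
\dist(u,x)\le6K(\sqrt{2\tau}+5\delta)+\delta ,
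\]
which is at most $r_0$ when $\tau$ and $\delta_0$ are small in terms of $K$.
\end{proof}

\section{Counterexamples}\label{sec:ex}

We first show that the range of kurtosis is sharp for the smoothed empirical loss as well.

\begin{proposition}\label{pr:bad}
Suppose that Assumption~\ref{as:design} holds and that $b$ has i.i.d.\ coordinates with fourth moment $\kappa\notin[\sqrt3,\,3+2\sqrt3]$. For every sufficiently large $\lambda$ there is $C$ such that, if $d\ge C$ and $n\ge Cd$, then with probability at least $1-Ce^{-c\sqrt d}$ the noiseless loss $F$ of some signal has a local minimum that is not global.
\end{proposition}

\begin{proof}
If $\kappa<\sqrt3$, take $x=e_1$ and $u=e_2/\sqrt\kappa$. Then $\nabla Q_x(u)=0$. The Hessian is diagonal, with entries $3/\kappa-\kappa$, $2$, and $3/\kappa-1$ in the remaining positions.

If $\kappa>3+2\sqrt3$, then $t=(\kappa-1)/(\kappa+3)$ exceeds $1/\sqrt3$. Take $x=(e_1+e_2)/\sqrt2$ and $u=\sqrt t\,(e_1-e_2)/\sqrt2$. Again $\nabla Q_x(u)=0$. The eigenvalues of the Hessian are $(3t^2-1)(\kappa+3)/2$, $t(\kappa+3)$ and $3t-1$.

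In both cases the Hessian is positive definite, uniformly in $d$. So the outward derivative of $Q_x$ is bounded below by a positive constant on a small sphere around $u$, whose radius does not depend on $d$. By Lemma~\ref{lem:reg} and Proposition~\ref{pr:comp}(i), the outward derivative of $F$ is positive there too. Thus $F$ has a local minimum inside the sphere, away from $\pm x$. It is not global, because a zero of $F$ is a zero of $F_0$ and a fixed point of \eqref{eq:newton}, and so equals $\pm x$ by Proposition~\ref{pr:newton}.
\end{proof}

\textbf{Without symmetry.} Independent centered exponential coordinates give an isotropic log-concave vector with $\kappa=9$. Proposition~\ref{pr:bad} applies to it.

\textbf{Complex signals.} Let the coordinates of $b$ be independent and uniform on the disc of radius $\sqrt2$ in $\mathbb C$. Take $x=e_1$ and put $w_j=|u_j|^2$. Then
\[
\E\big(|b^*u|^2-|b^*x|^2\big)^2=\Big(\sum_jw_j-1\Big)^2+\sum_{j\ne k}w_jw_k+\frac13\Big((w_1-1)^2+\sum_{j\ge2}w_j^2\Big).
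\]
The point $w=\frac34e_2$ minimizes this function on the $w_2$-axis. There the derivative in $w_1$ is $1/3$, and the derivatives in $w_j$ for $j\ge3$ equal $1$. Since all $w_j\ge0$, it is a spurious local minimum.

\textbf{Rank two.} Let $b$ be isotropic and uniform on a cube, with $d\ge4$, and let the target be $e_1e_1^T+e_2e_2^T$. For $U\in\R^{d\times2}$ with rows $U_j$ and $w_j=\|U_j\|^2$, the loss $\E(\|U^Tb\|^2-(b^Te_1)^2-(b^Te_2)^2)^2$ equals
\[
2\sum_{j\ne k}\langle U_j,U_k\rangle^2+\Big(\sum_jw_j-2\Big)^2+\frac45\Big((w_1-1)^2+(w_2-1)^2+\sum_{j\ge3}w_j^2\Big).
\]
The first sum vanishes at $U=\sqrt{5/7}\,[e_3,e_4]$, and nearby it is at least $(\frac{100}{35}-o(1))\sum_{j\ne3,4}w_j$. The remaining terms are convex in $w$. At this point their derivatives vanish in $w_3,w_4$ and are at least $-\frac{96}{35}$ in every other $w_j$. So this point is a spurious local minimum.

\section{Conclusion}

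We have determined exactly which sensing distributions give real phase retrieval a benign least-squares landscape, and we have shown that all symmetric log-concave distributions are among them. Whitening and smoothing carry this geometry to $O(d)$ measurements, and the Newton step then finishes exactly.

Several questions remain. Our proof needs $\lambda=\epsilon d$ to be a large constant, and we do not know whether every fixed $\lambda>0$ works for symmetric log-concave distributions. It would be useful to bound the number of iterations without perturbations. It is also open whether a single invariant governs the complex and higher-rank problems, where log-concavity alone is not enough.

\begin{thebibliography}{99}
\bibitem{ma} T. Maunu and G. Abreu. A smoothing Newton method for rank-one matrix recovery. arXiv:2507.23017, 2025.
\bibitem{mlr} T. Maunu, T. Le Gouic and P. Rigollet. Bures-Wasserstein barycenters and low-rank matrix recovery. \emph{AISTATS}, 2023.
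\bibitem{csv} E. Cand\`es, T. Strohmer and V. Voroninski. PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming. \emph{Comm. Pure Appl. Math.}, 2013.
\bibitem{cls} E. Cand\`es, X. Li and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: Theory and algorithms. \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{sqw} J. Sun, Q. Qu and J. Wright. A geometric analysis of phase retrieval. \emph{Found. Comput. Math.}, 2018.
\bibitem{chlw} J.-F. Cai, M. Huang, D. Li and Y. Wang. The global landscape of phase retrieval I: Perturbed amplitude models. arXiv:2112.07993, 2021.
\bibitem{njs} P. Netrapalli, P. Jain and S. Sanghavi. Phase retrieval using alternating minimization. \emph{NeurIPS}, 2013.
\bibitem{wal} I. Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{gao} B. Gao, X. Sun, Y. Wang and Z. Xu. Perturbed amplitude flow for phase retrieval. \emph{IEEE Trans. Signal Process.}, 2020.
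\bibitem{lww} K. Liu, Z. Wang and L. Wu. The local landscape of phase retrieval under limited samples. arXiv:2311.15221, 2023.
\bibitem{ccfm} Y. Chen, Y. Chi, J. Fan and C. Ma. Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. \emph{Math. Program.}, 2019.
\bibitem{csx} Y. Chen, Y. Shen and X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654, 2026.
\bibitem{zsl} R. Y. Zhang, S. Sojoudi and J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. \emph{J. Mach. Learn. Res.}, 2019.
\bibitem{mc1} A. D. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636, 2025.
\bibitem{mc2} A. D. McRae. Phase retrieval via overparametrized nonconvex optimization: Nonsmooth amplitude loss landscapes. arXiv:2511.19045, 2025.
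\bibitem{mc3} A. D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.
\bibitem{fjl} T. Fougereux, C. Josz and X. Li. Global convergence of gradient descent for phase retrieval. arXiv:2410.09990, 2024.
\bibitem{ks} F. Krahmer and D. St\"oger. Complex phase retrieval from subgaussian measurements. \emph{J. Fourier Anal. Appl.}, 2020.
\bibitem{dr} J. Duchi and F. Ruan. Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval. \emph{Inf. Inference}, 2019.
\bibitem{bpz} J. Bruna, L. Pillaud-Vivien and A. Zweig. On single index models beyond Gaussian data. arXiv:2307.15804, 2023.
\bibitem{ball} K. Ball. Logarithmically concave functions and sections of convex sets in $\R^n$. \emph{Studia Math.}, 1988.
\bibitem{ent} A. Eskenazis, P. Nayar and T. Tkocz. Sharp comparison of moments and the log-concave moment problem. \emph{Adv. Math.}, 2018.
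\bibitem{mbm} S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 2018.
\bibitem{bm} D. Bartl and S. Mendelson. Structure preservation via the Wasserstein distance. \emph{J. Funct. Anal.}, 2025.
\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
\bibitem{alpt} R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.}, 2010.
\bibitem{kla} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.
\bibitem{ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
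\bibitem{rv} M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 2005.
\bibitem{lee} J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 2019.
\end{thebibliography}

\end{document}
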